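\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cI}{c_{\mathrm I}}
\newcommand{\cO}{c_{\mathrm O}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textit{#1}}

\title{Exactly Orthogonal Layers from\\ Sublogarithmically Many Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal weight matrices are a basic building block of Lipschitz networks, but the usual ways of obtaining them invert a matrix or run an iteration to convergence. The almost-orthogonal layers of Prach and Lampert avoid both, and give up exact orthogonality in return. In this work, we show that exact orthogonality can be had with asymptotically fewer matrix products than the standard constructions require.

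Our main contribution is a rational parametrization of all $N\times n$ matrices with orthonormal columns (of determinant one if $N=n$). It is defined for all parameter values and, apart from fixed affine maps, uses $O(\sqrt{\log n})$ matrix products and $O(n)$ scalar reciprocals. If $N\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, the number of products is constant. The parametrization rests on an orthogonalization map that adds $n$ rows to its input, which is the fewest possible for a map that is continuous everywhere.

In contrast, we prove that the Cayley transform, the matrix exponential, the polar factor, Gram--Schmidt orthogonalization and products of $n$ Householder reflections each need $\Omega(\log n)$ consecutive matrix products, provided at most $n^{2-\epsilon}$ smooth scalar nonlinearities are evaluated. All results are for exact real arithmetic.
\end{abstract}

\section{Introduction}
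A bound on the Lipschitz constant of a classifier turns its output margin into a robustness certificate~\cite{tsuzuku}. The simplest way to obtain such a bound is to make every layer $1$-Lipschitz. A general $1$-Lipschitz layer shrinks most signals, however, and the loss compounds with depth. For this reason many Lipschitz networks use orthogonal layers~\cite{anil,bcop}.

Orthogonal weights have to be recomputed from the parameters after every training step. On parallel hardware, an important part of this cost is the number of matrix operations that must run one after another. Prach and Lampert~\cite{aol} showed that a single Gram matrix and one scale factor per column are enough to guarantee the Lipschitz property. Their \emph{almost-orthogonal Lipschitz (AOL)} layers become nearly orthogonal in experiments, but nothing forces them to.

This raises the question of how much more exact orthogonality has to cost. To our knowledge, the best exact constructions that reach all of $\SO(n)$ use on the order of $\log n$ consecutive matrix products, as matrix inversion does~\cite{csanky,cwy}. We prove that the standard constructions cannot do better unless they evaluate a nearly quadratic number of scalar nonlinearities. We then give a construction that does better with a linear number. It appends rows to the parameter matrix before rescaling, so we call the result a \emph{padded orthogonal layer (POL)}. It has the following properties.

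\medskip\noindent\textbf{Exactness.} The weights satisfy $W^\top W=I$ as an algebraic identity. There is no truncation error.

\medskip\noindent\textbf{Completeness.} Every $N\times n$ matrix with orthonormal columns can be represented. For $N=n$ the determinant is fixed, as it must be for any continuous map on a Euclidean parameter space.

\medskip\noindent\textbf{Efficiency.} The weights are computed with $O(\sqrt{\log n})$ matrix products and $O(n)$ scalar reciprocals. If $N\ge 6h\,n^{1+1/h}$ for an integer $h\ge1$, then $2h+8$ products suffice.

\medskip\noindent\textbf{Modularity.} The parameters are unconstrained, and the weights depend smoothly on them everywhere, including at rank-deficient parameter matrices.

\medskip
The square root comes from balancing two mechanisms. With about $k$ extra rows per column, one matrix product makes a Gram matrix block-diagonal with blocks that are $k$ times smaller. So $\log n/\log k$ products make it diagonal. A square layer has no room for that many rows, but different groups of columns can take turns using the same ones, which costs about $\log k$ further products. The sum is smallest when $\log k\approx\sqrt{\log n}$.

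Our results are theoretical. We count matrix products rather than floating-point operations, and we report no experiments. We do not show that $\sqrt{\log n}$ is optimal.

\section{Notation and Background}\label{sec:notation}
We write $\|\cdot\|$ for the spectral norm and $(A;B)$ for $A$ stacked on top of $B$. Logarithms are to base $2$, and asymptotic notation refers to $n\to\infty$. As in~\cite{aol}, we call $W\in\R^{N\times n}$ \emph{orthogonal} if $W^\top W=I$. The set of these matrices is $\St(N,n)$, and $\SO(n)$ consists of the square ones with determinant one.

AOL maps a parameter matrix $P$ to $PD$, where $D$ is diagonal with $D_{ii}=(\sum_j|P^\top P|_{ij})^{-1/2}$. If $P^\top P$ is diagonal and invertible, then $PD$ is orthogonal.

\myparagraph{Cost model:}
A \emph{program} starts with the entries of its input in memory and carries out a fixed sequence of steps. Each step adds to the memory one of the following:
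\begin{itemize}
\item a fixed affine function of the numbers in memory;
\item a \emph{product} of two matrices whose entries are in memory;
\item the value of a \emph{scalar gate}, that is, a fixed function of one variable applied to one number in memory. The function must be smooth near the values it receives.
\end{itemize}
The \emph{depth} of a program is the largest number of products on a chain of dependent steps. Our upper bounds count all products, including multiplications by a diagonal matrix, and control their size. Our lower bounds concern the depth, and allow any number of products of any size.

A polynomial map from a Euclidean space to $\St(N,n)$ is bounded and hence constant. So scalar gates cannot be avoided altogether.

\myparagraph{Block reflections:}
If $X$ has linearly independent columns, then $I-2X(X^\top X)^{-1}X^\top$ is an orthogonal matrix, the \emph{reflection} along the column space of $X$. Products of reflections can be accumulated by the following well-known identity~\cite{wy,joffrain}.

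\begin{lem}\label{lem:wy}
Let $X=(X_1,\dots,X_t)$ and $Y=(Y_1,\dots,Y_t)$ be split into column blocks in the same way. Let $T$ be the block matrix with $T_{ij}=Y_i^\top X_j$ for $i<j$ and $T_{ij}=0$ otherwise. Then $T^t=0$ and
\begin{align}
(I-X_1Y_1^\top)\cdots(I-X_tY_t^\top)=I-X(I+T)^{-1}Y^\top .
\end{align}
\end{lem}
\begin{proof}
Apart from $I$, the left side expands into the terms $(-1)^pX_{j_1}T_{j_1j_2}\cdots T_{j_{p-1}j_p}Y_{j_p}^\top$ with $j_1<\dots<j_p$. For fixed $p$ they sum to $-X(-T)^{p-1}Y^\top$. Since $T$ is strictly block triangular, $T^t=0$ and $\sum_{p=1}^t(-T)^{p-1}=(I+T)^{-1}$.
\end{proof}

\section{Related work}
We review the main ways of constraining a weight matrix. Table~\ref{tab:methods} summarizes them.

\begin{table}[t]
\centering
\caption{Constructions of $N\times n$ weight matrices. \emph{Exact}: the output is orthogonal wherever it is defined. \emph{Complete}: a dense subset of $\St(N,n)$, or of $\SO(n)$ if $N=n$, is reached. The lower bounds are from Theorem~\ref{thm:lower} and assume at most $n^{2-\epsilon}$ scalar gates. Throughout, $\epsilon>0$ is fixed.}
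\label{tab:methods}
\medskip
\begin{tabular}{l|ccl}
\toprule
Method & Exact & Complete & Products\\
\midrule
AOL~\cite{aol} & no & yes & $O(1)$\\
Truncated Bj\"orck iteration~\cite{bjorck,anil} & no & yes & depends on accuracy\\
Polar factor, Gram--Schmidt & yes & yes & $\Omega(\log n)$\\
Cayley transform, exponential~\cite{helfrich,lezcano} & yes & yes & $\Omega(\log n)$\\
Householder products~\cite{mhammedi,cwy} & yes & yes & $\Theta(\log n)$\\
POL (proposed), any $N\ge n$ & yes & yes & $O(\sqrt{\log n})$\\
POL (proposed), $N\ge n^{1+\epsilon}$ & yes & yes & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Rescaling-based methods}
Araujo et al.~\cite{sll} explain the AOL rescaling as a diagonally dominant solution of a semidefinite constraint and derive further layers from that constraint. Delattre et al.~\cite{delattre} tighten the rescaling by repeatedly squaring the Gram matrix. These methods bound the largest singular value, but give no lower bound on the others.

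\subsection{Orthogonality-based methods}
One group of methods approximates the polar factor $P(P^\top P)^{-1/2}$ by an iteration~\cite{bjorck,anil,oni}. A second group applies the Cayley transform~\cite{helfrich,trockman} or the exponential~\cite{lezcano,soc} to a skew-symmetric matrix. A truncated iteration or series is only approximately orthogonal, although it can be very accurate on well-conditioned inputs. Exact inversion is possible in $O(\log n)$ rounds of matrix products~\cite{csanky}.

Products of Householder reflections~\cite{mhammedi} are exact. Likhosherstov et al.~\cite{cwy} parallelize them by means of Lemma~\ref{lem:wy}, which leaves a triangular inverse and hence $O(\log n)$ products. Products of a few structured factors~\cite{urnn} are cheaper, but have only $O(n)$ degrees of freedom.

For the special linear group, a constant number of block unitriangular factors gives a complete parametrization~\cite{urschel}. This approach does not carry over, because the only unipotent orthogonal matrix is the identity.

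\subsection{Relation to POL}
We build on two classical ideas. The first is that a diagonally dominant matrix with nonnegative diagonal is the Gram matrix of a factor with one row per pair of indices~\cite{boman}. The one-level case of Theorem~\ref{thm:pad} is a version of this factorization.

The second is to pad a matrix with $n$ rows and use reflections that exchange its columns with the new coordinate directions. This goes back to an observation of Sheffield, developed by Bj\"orck and Paige~\cite{bjorckpaige}. Paige~\cite{paige} used it to obtain an exactly orthogonal matrix from any sequence of unit vectors, and Barlow~\cite{barlow} used a block version. With blocks of one column, the construction in Section~\ref{sec:fc} is essentially Paige's and takes about $\log n$ products.

What is new here is the recursive form of the padding, the sharing of the padded rows between blocks, and the resulting separation from the standard constructions. The dimension count in our lower bound is modelled on arguments from algebraic complexity such as Kumar's~\cite{kumar}.

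\section{Padded Orthogonal Layers (POL)}
In this section we construct the layers. Their common ingredient is the following theorem, which shows how to cancel all off-diagonal entries of a Gram matrix by appending rows. It uses no division at all.

\begin{thm}\label{thm:pad}
Let $k,h,r$ be positive integers with $r\le k^h$, and let $E=(I_r;0)\in\R^{khr\times r}$. There is a polynomial map $S\mapsto B(S)\in\R^{khr\times r}$ on symmetric $r\times r$ matrices such that
\begin{enumerate}
\item[(i)] $\Lambda=S+B(S)^\top B(S)$ is diagonal, with $\Lambda_{ii}\ge S_{ii}+1$;
\item[(ii)] $B(S)=E$ whenever $S$ is diagonal.
\end{enumerate}
Both $B(S)$ and $\Lambda$ can be computed with $h$ products and no scalar gates.
\end{thm}

\begin{proof}
Label the $r$ indices by distinct words $i=i_1\dots i_h$ over $\{1,\dots,k\}$. Write $i\sim_\ell j$ if $i$ and $j$ agree in their first $\ell$ letters. For a matrix $A$, let $[A]_\ell$ be obtained by keeping the entries with $i\sim_\ell j$ and setting the others to zero. Call $A$ \emph{$\ell$-diagonal} if $A=[A]_\ell$. Every matrix is $0$-diagonal, and $h$-diagonal means diagonal.

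Put $S_0=S$ and $\eta=(kh)^{-1/2}$. Suppose that $S_{\ell-1}$ is symmetric and $(\ell-1)$-diagonal. Define two $kr\times r$ matrices, with rows indexed by pairs $(i,c)$ where $1\le c\le k$:
\begin{align}
G_{(i,c),j}=\begin{cases}1&\text{if } i=j,\\0&\text{otherwise,}\end{cases}
\qquad
(U_\ell)_{(i,c),j}=\begin{cases}(S_{\ell-1})_{ij}&\text{if } i\sim_{\ell-1}j\text{ and } i_\ell<j_\ell=c,\\0&\text{otherwise.}\end{cases}
\end{align}
Then set
\begin{align}
B_\ell=\eta G-\eta^{-1}U_\ell,\qquad S_\ell=S_{\ell-1}+B_\ell^\top B_\ell. \label{eq:level}
\end{align}
The matrix $B_\ell$ is an affine function of $S_{\ell-1}$, so each level takes one product.

We have $G^\top G=kI$. The matrix $G^\top U_\ell$ consists of the entries of $S_{\ell-1}$ with $i\sim_{\ell-1}j$ and $i_\ell<j_\ell$. Hence $G^\top U_\ell+U_\ell^\top G=S_{\ell-1}-[S_{\ell-1}]_\ell$, and
\begin{align}
S_\ell=[S_{\ell-1}]_\ell+\tfrac1h I+kh\,U_\ell^\top U_\ell. \label{eq:recursion}
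\end{align}
Each row of $U_\ell$ is supported in a single class of $\sim_\ell$, so $U_\ell^\top U_\ell$ is $\ell$-diagonal. Thus $S_\ell$ is symmetric and $\ell$-diagonal, and each diagonal entry has grown by at least $1/h$. It follows that (i) holds for the stack $(B_1;\dots;B_h)$, with $\Lambda=S_h$.

If $S$ is diagonal, then all $U_\ell$ vanish and the stack equals $\eta(G;\dots;G)$. Fix a Householder reflection of $\R^{kh}$ (the identity if $kh=1$) that maps the unit vector $\eta(1,\dots,1)$ to the first basis vector. For each $i$, apply it to the $kh$ rows of the stack that belong to $i$. After a fixed reordering of the rows, this turns $\eta(G;\dots;G)$ into $E$. We define $B(S)$ as the result of applying the same row operations to $(B_1;\dots;B_h)$. They are orthogonal, so (i) is preserved, and (ii) now holds.
\end{proof}

For $S=P^\top P$, the padded matrix $(P;B(S))$ has a diagonal, invertible Gram matrix. The AOL rescaling therefore makes it exactly orthogonal, whatever $P$ is. In the rest of this section we first reduce the number of added rows and then remove the need for them.

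\subsection{Fully-Connected Layers with Spare Rows}\label{sec:fc}
We begin with a map that repairs an almost-orthogonal matrix. Its output has $s$ rows more than its input, and we call these the \emph{spare rows}.

\begin{thm}[Exact orthogonalization]\label{thm:orth}
Let $m\ge n$ and $k,h,r,s$ be positive integers with $r\le\min\{n,k^h\}$ and $s\ge\max\{n,khr\}$. Put $t=\lceil n/r\rceil$. There is a rational map $W:\R^{m\times n}\to\R^{(m+s)\times n}$, defined everywhere, such that for all $P$
\begin{enumerate}
\item[(i)] $W(P)^\top W(P)=I$;
\item[(ii)] $W(P)=(P;0)$ if $P^\top P=I$;
\item[(iii)] $\|W(P)-(P;0)\|\le 9tkh^2\,\|P^\top P-I\|$.
\end{enumerate}
It is computed by a program with at most $h+\lceil\log t\rceil+4$ products, or $h+3$ products if $t=1$. The only scalar gates are $n$ reciprocals of numbers that are at least $1$. Each product takes $O((m+s)n^2)$ arithmetic operations, and the affine maps between products take $O((m+s)n)$.
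\end{thm}

\begin{proof}
Let $J=(0;I_n;0)\in\R^{(m+s)\times n}$ have its identity block in the first $n$ spare rows. Split the columns into $t$ blocks of sizes $r_j\le r$, and write $P=(P_1,\dots,P_t)$ and $J=(J_1,\dots,J_t)$.

For each block, form $X_j\in\R^{(m+s)\times r_j}$ as follows. Its first $m$ rows are $P_j$. The $khr_j\le s$ rows of $B(P_j^\top P_j)$ are placed in distinct spare rows, with the first $r_j$ of them at the positions of the identity block of $J_j$. All other spare rows are zero. Different blocks may use the same spare rows.

By Theorem~\ref{thm:pad}, $X_j^\top X_j$ is diagonal with entries at least $1$. Let $D_j$ be its inverse, and define
\begin{align}
H_j=I-2X_jD_jX_j^\top,\qquad W(P)=-H_1\cdots H_t\,J. \label{eq:W}
\end{align}
Each $H_j$ is a reflection and $J$ is orthogonal, which proves (i).

If $P^\top P=I$, then Theorem~\ref{thm:pad}(ii) shows that $X=(X_1,\dots,X_t)$ equals $(P;0)+J$. Hence $X^\top X=2I$ and $X^\top J=I$. The blocks are mutually orthogonal, so $H_1\cdots H_t=I-XX^\top$ and $W(P)=X-J=(P;0)$. This proves (ii). The estimate (iii) is proved in Appendix~\ref{app:distance}.

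It remains to count products. The matrices $P_j^\top P_j$ are the diagonal blocks of $P^\top P$, which takes one product. At each level of~\eqref{eq:level}, place the matrices $B_\ell$ of all blocks side by side, filling up with zero rows to height $kr$. The diagonal blocks of the Gram matrix of this $kr\times n$ matrix are the required products. So all blocks together take $h$ products.

Next, $n$ reciprocals give $D=\operatorname{diag}(D_1,\dots,D_t)$, and one product gives $Y=2XD$. One more gives $Y^\top X$, and with it the matrix $T$ of Lemma~\ref{lem:wy}. That lemma yields
\begin{align}
W(P)=X(I+T)^{-1}Y^\top J-J.
\end{align}
Start from $M_0=-T$ and $Z_0=Y^\top J$, which is a submatrix of $Y^\top$, and put
\begin{align}
Z_{i+1}=Z_i+M_iZ_i,\qquad M_{i+1}=M_i^2.
\end{align}
Each step is one product of $M_i$ with $(Z_i,M_i)$. After $u=\lceil\log t\rceil$ steps,
\[
Z_u=\sum_{p<2^u}(-T)^pZ_0=(I+T)^{-1}Z_0 .
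\]
A last product gives $XZ_u$, for a total of $h+u+4$. If $t=1$, then $T=0$ and $Y^\top X$ is not needed. The operation counts follow from the shapes of the matrices.
\end{proof}

\begin{cor}\label{cor:settings}
Let $m\ge n$ and $\delta=\|P^\top P-I\|$. Properties (i) and (ii) of Theorem~\ref{thm:orth} can be achieved with $n$ reciprocals and either of the following.
\begin{enumerate}
\item[(a)] $s=n$ spare rows and $2\sqrt{\log n}+O(\log\log n)$ products. In this case $\|W(P)-(P;0)\|\le 2^{O(\sqrt{\log n})}\delta$.
\item[(b)] $s=hn\lceil n^{1/h}\rceil$ spare rows and $h+3$ products, for any integer $h\ge1$. In this case $\|W(P)-(P;0)\|\le 18h^2n^{1/h}\delta$.
\end{enumerate}
\end{cor}
\begin{proof}
For (b), take $k=\lceil n^{1/h}\rceil$ and $r=n$. For (a) with $n<24$, take $k=h=r=1$.

For (a) with $n\ge24$, take $h=\lceil\sqrt{\log n}\rceil$ and $k=2^h$, so that $k^h\ge n$. We have $kh\le n$: for $h=3$ because $kh=24$, and for $h\ge4$ because $n>2^{(h-1)^2}\ge2^{2h}$. Hence $r=\lfloor n/(kh)\rfloor$ is positive and $t\le2kh$.
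\end{proof}

\paragraph{Discussion.}
Padding makes the columns within one block orthogonal. Columns from different blocks are in general not orthogonal, and sharing the spare rows even adds inner products between them. This does no harm, because a product of reflections is orthogonal regardless of the angles between the reflected subspaces. We only have to accumulate $t$ reflections instead of $n$.

For example, for $n=s=4096$ we can take $k=h=4$ and $r=t^2=256$, which gives $12$ products in total. By (iii), a matrix with a sufficiently small orthogonality defect changes only slightly. Unlike the polar factor, $W(P)$ usually has a different column space than $(P;0)$. Theorem~\ref{thm:lower} shows that this freedom is essential.

\subsection{Fully-Connected Layers of Any Shape}
If the aim is to parametrize a layer rather than to repair a given matrix, the spare rows can be borrowed from the layer itself. This gives our main result.

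\begin{thm}[Complete parametrization]\label{thm:main}
Let $N\ge\max\{n,4\}$. There is a rational map $\Phi$ of $O(Nn)$ real parameters, defined for all their values, whose image is exactly $\St(N,n)$ if $N>n$ and exactly $\SO(n)$ if $N=n$. It is computed by a program with $O(\sqrt{\log n})$ products, each of $O(Nn^2)$ arithmetic operations, whose only scalar gates are $O(n)$ reciprocals.

If $N\ge6h\,n^{1+1/h}$ for an integer $h\ge1$, then there is such a map with $2h+8$ products.
\end{thm}

\begin{proof}
\textit{Tall layers.} Take $W$ from Corollary~\ref{cor:settings}, with $s\ge n$ spare rows and $m=N-s$, and suppose that $N\ge2s+2n$. Fix disjoint sets $A,A'\subset\{1,\dots,N\}$ of size $s$. Let $W_A$ be $W$ with its rows permuted so that the spare rows are those in $A$, and define $W_{A'}$ likewise. By Theorem~\ref{thm:orth}, the image of $W_A$ lies in $\St(N,n)$ and contains every element of $\St(N,n)$ that vanishes on the rows in $A$. Define
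\begin{align}
\Psi(P,P')=\big(I-2\,W_{A'}(P')\,W_{A'}(P')^\top\big)\,W_A(P).
\end{align}
This matrix is always orthogonal. It takes two evaluations of $W$ and, multiplying from the right, two further products.

To show that $\Psi$ is onto, let $Q\in\St(N,n)$, and let $Q_A$ be $Q$ with the rows outside $A$ set to zero. Since $s\ge n$, there is $V_1\in\St(N,n)$ supported on $A$ whose column space contains that of $Q_A$. Since at least $2n$ rows lie outside $A\cup A'$, there is $V_2\in\St(N,n)$ supported on those rows with $V_2^\top Q=0$. The matrix $V=(V_1-V_2)/\sqrt2$ is orthogonal and vanishes on $A'$. Moreover,
\begin{align}
Q'=(I-2VV^\top)Q=Q-Q_A+V_2V_1^\top Q
\end{align}
is orthogonal and vanishes on $A$. Choose $P$ and $P'$ with $W_A(P)=Q'$ and $W_{A'}(P')=V$. Then $\Psi(P,P')=Q$.

With Corollary~\ref{cor:settings}(a), this proves the first claim for $N\ge4n$. With Corollary~\ref{cor:settings}(b), it proves the second claim, since then $2s+2n\le6h\,n^{1+1/h}$ and $2(h+3)+2=2h+8$.

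\myparagraph{Remaining shapes.}
Let $N<4n$. It suffices to parametrize $\SO(N)$ and keep the first $n$ columns.

Every $Q\in\SO(N)$ is a direct sum of $\lfloor N/2\rfloor$ rotations of mutually orthogonal planes, together with a fixed line if $N$ is odd. Each plane rotation is a product of two reflections along unit vectors in its plane. Collecting these vectors gives
\begin{align}
Q=(I-2UU^\top)(I-2VV^\top),\qquad U,V\in\St(N,\lfloor N/2\rfloor).
\end{align}
Write $\lfloor N/2\rfloor$ as a fixed sum of at most three positive integers $n_i\le\lfloor N/4\rfloor$, and split the columns of $U$ and $V$ accordingly. Then $Q$ is a product of at most six reflections, along subspaces of the prescribed dimensions $n_i$.

Since $N\ge4n_i$, the first part provides a map $\Psi$ onto $\St(N,n_i)$ for each factor. Let $\Phi$ be the product of the corresponding matrices $I-2\Psi\Psi^\top$, with independent parameters. Its image contains $\SO(N)$. Conversely, each of its values is orthogonal with determinant $(-1)^{2\lfloor N/2\rfloor}=1$. It uses at most twelve evaluations of $W$ and a constant number of further products, all of size $O(n)$.
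\end{proof}

\paragraph{Discussion.}
For fixed $\epsilon>0$ and $N\ge n^{1+\epsilon}$, the number of products is bounded independently of $n$. Indeed, the second claim applies with any fixed $h>1/\epsilon$ once $n$ is large, and the first claim covers the remaining $n$. Square matrices of determinant $-1$ are obtained by negating one column.

Since $\Phi$ is smooth and its parameters are unconstrained, it can be used with any loss and any gradient-based optimizer. After training, the matrix $\Phi$ is stored, so prediction costs the same as for an ordinary linear layer.

\subsection{Convolutional Layers}
For a convolution, we want to avoid forming the Jacobian, whose size depends on the image. Theorem~\ref{thm:pad} can instead be applied to a matrix that depends only on the kernel. We call a convolution \emph{norm-preserving} if it preserves the Euclidean norm of all finitely supported signals on $\Z^2$.

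\begin{thm}[Convolutional POL]\label{thm:conv}
Consider stride-one convolutions with $\kappa\times\kappa$ kernels and $\cI$ input channels. Put $n=\kappa^2\cI$, and fix an integer $h\ge1$ and a number $\gamma>0$. There is a program with $h+2$ products and $\cI$ inverse square roots that, given any kernel $P$, appends $hn\lceil n^{1/h}\rceil$ output channels of the same kernel size and rescales the input channels, such that the resulting convolution is norm-preserving. If $P$ is already norm-preserving, all scale factors equal $(1+\gamma^2)^{-1/2}$.
\end{thm}

The proof spreads the self-convolution of $P$ over an $n\times n$ matrix and pads that matrix. It is given in Appendix~\ref{app:conv} and also covers circular padding.

\paragraph{Discussion.}
The scale factors are the AOL factors~\cite[Lemma~2]{aol} of the enlarged kernel. The new channels thus make the AOL bound tight for every value of the parameters, at a cost that is independent of the image size.

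For convolutions that keep the number of channels, Theorem~\ref{thm:main} can supply the orthogonal matrices and projectors of the BCOP construction~\cite{bcop}. We make no completeness claim for convolutions.

\section{Lower Bounds}
We now show that the savings cannot be obtained by evaluating the standard constructions more cleverly, and that $n$ spare rows are the fewest possible.

\subsection{Depth of the Standard Constructions}

\begin{thm}\label{thm:lower}
Let $n\ge2$ and $g\ge1$. Suppose that a program of depth $d$ with at most $g$ scalar gates computes one of the following.
\begin{enumerate}
\item[(a)] The matrix $f(K)$, for all skew-symmetric $K\in\R^{n\times n}$ near $0$. Here $f$ is a real power series that converges near $0$, with $f(z)f(-z)=1$ and $f'(0)\ne0$.
\item[(b)] Some orthonormal basis of the column space of $P$, for all $P$ in a nonempty open set of full-rank $m\times n$ matrices, where $m\ge2n$.
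\item[(c)] The product of the Householder reflections along $v_1,\dots,v_n\in\R^n$, for all $(v_1,\dots,v_n)$ near the standard basis.
\end{enumerate}
Then $d\ge\frac13\log(n^2/g)-4$.
\end{thm}

Case (a) includes the Cayley transform and the exponential. It also includes the polar factor, which equals $(I+K)(I-K^2)^{-1/2}$ at $I+K$. Case (b) includes every orthogonalization of the form $P\mapsto P\,R(P)$ for matrices of that shape. It also applies to Gram--Schmidt on square matrices, by looking at the first half of the columns. In all cases, $g\le n^{2-\epsilon}$ forces $d=\Omega(\log n)$.

\begin{proof}
The idea is to find many complex directions along which the scalar gates are constant to high order. Along such a direction, the program behaves like a polynomial of low degree.

\myparagraph{Step 1: test directions.}
Put $q=\lfloor n/2\rfloor$, and let $\mathcal T$ be the space of strictly upper triangular complex $q\times q$ matrices. Let $C=(I_q;\mathrm iI_q;0)/\sqrt2\in\C^{n\times q}$, so that $C^*C=I$ and $C^\top C=0$.

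In each case we specify a base point $x_0$ and a linear map $T\mapsto z(T)$ from $\mathcal T$ to the complexified input space. We also specify a map $F$, which is a polynomial of degree at most two in the output of the program. They are chosen so that the Taylor series of $F$ at $x_0$, evaluated at $\tau z(T)$, equals $\psi(\tau T)$ for a scalar power series $\psi$.

In case (a), let $x_0=0$ and $z(T)=CTC^*-\bar CT^\top C^\top$. This matrix is skew-symmetric and satisfies $z(T)C=CT$. With $F(K)=C^*f(K)C$ we get $\psi=f$.

In case (b), we may multiply the input by a fixed orthogonal matrix on the left and a fixed invertible matrix on the right, and undo the former on the output. So we can assume that the open set contains $x_0=(I_n;0)$. Let $z(T)=(0;Z;0)$ with the symmetric $n\times n$ block $Z=CTC^*+\bar CT^\top C^\top$, which satisfies $ZC=CT$. Whichever basis $W$ the program returns, $WW^\top=P(P^\top P)^{-1}P^\top$. At $P=x_0+\tau z(T)$, the upper left $n\times n$ block of this matrix is $(I+\tau^2Z^2)^{-1}$. Let $F$ be this block, multiplied by $C^*$ on the left and by $C$ on the right. Then $\psi(z)=(1+z^2)^{-1}$.

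In case (c), fix $v_{q+1},\dots,v_n$ at the standard basis vectors and cancel their reflections. What remains is the product $H$ of the reflections along the columns of $V=(v_1,\dots,v_q)$. Let $x_0=(I_q;0)$ and $z(T)=(T;\mathrm iT;0)$. For $V=x_0+\tau z(T)$ we have
\[
V^\top V=I+\tau(T+T^\top),\qquad V^\top C=I/\sqrt2 .
\]
Lemma~\ref{lem:wy} gives $H=I-2V(I+2\tau T)^{-1}V^\top$. With $F=-C^\top HC$ we get $\psi(z)=(1+2z)^{-1}$.

\myparagraph{Step 2: a coefficient above the degree.}
Let $y_1(x),\dots,y_g(x)$ be the outputs of the scalar gates. They are smooth near $x_0$. If we treat them as additional variables, each product at most doubles the degree. Hence $F(x)=R(x,y(x))$ for a polynomial $R$ of degree at most $b$, where $b=2^d$ in cases (a) and (c), and $b=2^{d+1}$ in case (b).

We claim that $\psi$ has a nonzero coefficient in some degree $j$ with $b<j\le2^{d+2}$. In case (b) take $j=b+2$, and in case (c) take $j=b+1$. In case (a), suppose that the coefficients in degrees $b+1,\dots,2b$ all vanish. Then the truncation $f_b$ of $f$ at degree $b$ satisfies $f_b(z)f_b(-z)=1+O(z^{2b+1})$. The left side has degree at most $2b$, so it equals $1$. Thus $f_b$ is constant, which contradicts $f'(0)\ne0$.

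\myparagraph{Step 3: freezing the gates.}
Let $\mathcal V\subset\mathcal T$ be the set of $T$ for which the homogeneous Taylor terms of degrees $1,\dots,j$ of all $y_i$ vanish at $z(T)$. It is defined by $gj$ polynomial equations and contains $0$. So it has codimension at most $gj$ in $\mathcal T$.

For $T\in\mathcal V$ we have the congruence of formal power series
\begin{align}
\psi(\tau T)\equiv R\big(x_0+\tau z(T),\,y(x_0)\big)\pmod{\tau^{j+1}}.
\end{align}
The right side has degree at most $b<j$ in $\tau$. Comparing the coefficients of $\tau^j$ gives $T^j=0$. In particular, $\dim\ker T\ge p$, where $p=\lceil q/j\rceil$.

\myparagraph{Step 4: counting dimensions.}
The dimension of $\ker T$ is the number of columns of $T$ that lie in the span of the preceding columns. Fix the positions of these dependent columns. Column $l$ of a matrix in $\mathcal T$ ranges over a space of dimension $l-1$. If it is the $i$-th dependent column, it is confined to a subspace of dimension $(l-1)-(i-1)$. So the matrices with $\dim\ker T\ge p$ have codimension at least $p(p-1)/2$, and
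\begin{align}
gj\ge p(p-1)/2 .
\end{align}
If $p\ge2$, the right side is at least $q^2/(4j^2)$. If $p=1$, then $j\ge q$. Either way, $j^3\ge q^2/(4g)$. With $j\le2^{d+2}$ and $q\ge n/3$, we obtain $2^{3d}\ge n^2/(2304g)\ge2^{-12}n^2/g$.
\end{proof}

\subsection{Number of Spare Rows}
The next statement puts no restriction on the computational cost.

\begin{prop}\label{prop:spare}
Let $m\ge n\ge2$. Suppose that $W:\R^{m\times n}\to\St(m+s,n)$ is continuous and satisfies $W(P)=(P;0)$ for all orthogonal $P$. Then $s\ge n$.
\end{prop}

\begin{proof}
We use a classical consequence of the cell structure of Stiefel manifolds~\cite[Section~3.D]{hatcher}. For $n<N$, consider the map
\[
\rho:\mathbb{RP}^{N-1}\to\St(N,n),\qquad \rho(\pm v)=(I-2vv^\top)(I_n;0),\qquad \|v\|_2=1 .
\]
It is injective on $H_i(\,\cdot\,;\Z/2)$ for $N-n\le i\le N-1$.

Suppose that $s<n$. After appending zero rows we may assume $s=n-1$. Put $N=m+n-1$, so that $N-n=m-1\ge1$. The subspace $\mathbb{RP}^{m-1}$ of lines in the first $m$ coordinates carries the nonzero class of $H_{m-1}(\mathbb{RP}^{N-1};\Z/2)$. Hence the restriction of $\rho$ to it is not null-homotopic.

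On this subspace, however, $\rho(\pm v)=(P_v;0)=W(P_v)$ for an orthogonal $P_v\in\R^{m\times n}$ that depends continuously on $\pm v$. So the restriction factors through the contractible space $\R^{m\times n}$, which is a contradiction.
\end{proof}

\section{Conclusion}
In this work, we asked how many matrix products exact orthogonality costs. We gave a smooth parametrization of all matrices with orthonormal columns, up to the sign of the determinant in the square case, that uses $O(\sqrt{\log n})$ products and $O(n)$ reciprocals. For layers that widen by a fixed power of $n$, a constant number of products is enough. With a comparable number of scalar gates, the standard exact constructions provably need logarithmic depth.

We do not know whether square layers can be parametrized with a constant number of products. Our lower bound covers specific constructions and does not rule this out. We have also not analyzed rounding errors or training dynamics. At present layer sizes the saving is modest, and truncated iterations can be cheaper when approximate orthogonality is sufficient.

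\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:orth}(iii)}\label{app:distance}
Let $\delta=\|P^\top P-I\|$. If $\delta>1/(4kh^2)$, then
\begin{align}
\|W(P)-(P;0)\|\le1+\sqrt{1+\delta}\le2+\delta\le9kh^2\delta .
\end{align}
So assume $\delta\le1/(4kh^2)$.

We first bound the padding of one block. Use the notation from the proof of Theorem~\ref{thm:pad} with $S=P_j^\top P_j$. Put $C_\ell=S_\ell-(1+\ell/h)I$, so that $\|C_0\|\le\delta$.

Since $U_\ell^\top U_\ell$ is $\ell$-diagonal, $\|U_\ell\|$ is the largest norm of the restriction of $U_\ell$ to the columns in one class of $\sim_\ell$. Up to zero rows, such a restriction is a submatrix of $S_{\ell-1}$ that contains no diagonal entry. It is therefore also a submatrix of $C_{\ell-1}$, and $\|U_\ell\|\le\|C_{\ell-1}\|$.

Passing to diagonal blocks does not increase the norm, so~\eqref{eq:recursion} gives
\begin{align}
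\|C_\ell\|\le\|C_{\ell-1}\|+kh\,\|C_{\ell-1}\|^2 .
\end{align}
As $kh(2\delta)^2\le\delta/h$, induction yields $\|C_\ell\|\le(1+\ell/h)\delta\le2\delta$. Consequently,
\begin{align}
\|B(S)-E\|^2\le kh\sum_{\ell=1}^h\|U_\ell\|^2\le4kh^2\delta^2 . \label{eq:padbound}
\end{align}

Now let $\bar P$ be the polar factor of $P$. Since $|\sigma-1|\le|\sigma^2-1|$ for every singular value $\sigma$, we have $\|P-\bar P\|\le\delta$. Mark the quantities constructed from $\bar P$ with a bar. Then $\bar X_j=(\bar P_j;0)+J_j$ and $\bar X_j^\top\bar X_j=2I$. By~\eqref{eq:padbound},
\[
\|X_j-\bar X_j\|\le\delta+2h\sqrt k\,\delta\le3h\sqrt k\,\delta .
\]

Let $\Pi_j$ and $\bar\Pi_j$ be the orthogonal projectors onto the column spaces of $X_j$ and $\bar X_j$. They have the same rank, so $\|\Pi_j-\bar\Pi_j\|$ and $\|(I-\Pi_j)\bar\Pi_j\|$ both equal the sine of the largest principal angle between these spaces. Using $(I-\Pi_j)X_j=0$, we obtain
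\begin{align}
\|H_j-\bar H_j\|=2\|(I-\Pi_j)\bar\Pi_j\|=\sqrt2\,\|(I-\Pi_j)(\bar X_j-X_j)\|\le5h\sqrt k\,\delta .
\end{align}
Replacing the $t$ reflections in~\eqref{eq:W} one at a time gives $\|W(P)-W(\bar P)\|\le5th\sqrt k\,\delta$. Finally, $W(\bar P)=(\bar P;0)$, so
\begin{align}
\|W(P)-(P;0)\|\le(5th\sqrt k+1)\delta\le9tkh^2\delta .
\end{align}
\qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Write a kernel with $\cO$ output channels as a $\cO\times n$ matrix $P$, with one $\cO\times\cI$ block $P_p$ for each offset $p\in\{0,\dots,\kappa-1\}^2$. It acts by $(P*x)(z)=\sum_pP_p\,x(z+p)$.

For an $n\times n$ matrix $A$ with $\cI\times\cI$ blocks $A_{pq}$, put $\Gamma_v(A)=\sum_{q-p=v}A_{pq}$. Expanding the square and shifting $z$ shows that every kernel $X$ satisfies
\begin{align}
\|X*x\|_2^2=\sum_z\sum_v x(z)^\top\,\Gamma_v(X^\top X)\,x(z+v). \label{eq:convnorm}
\end{align}
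This holds both on $\Z^2$ and on a periodic grid.

Let $\mu_v$ be the number of pairs of offsets with $q-p=v$, and define
\begin{align}
S_{pq}=\Gamma_{q-p}(P^\top P)/\mu_{q-p}.
\end{align}
The matrix $S$ is symmetric, has a nonnegative diagonal, and satisfies $\Gamma_v(S)=\Gamma_v(P^\top P)$ for all $v$. Apply Theorem~\ref{thm:pad} with $r=n$ and $k=\lceil n^{1/h}\rceil$, and put
\begin{align}
B=\frac{\gamma}{\kappa}\,B\Big(\frac{\kappa^2}{\gamma^2}S\Big),\qquad X=(P;B).
\end{align}
Then $\Lambda=S+B^\top B$ is diagonal, with entries at least $\gamma^2/\kappa^2$.

By linearity, $\Gamma_v(X^\top X)=\Gamma_v(\Lambda)$. This vanishes for $v\ne0$, and for $v=0$ it is a diagonal matrix with positive entries $\lambda_1,\dots,\lambda_{\cI}$. By~\eqref{eq:convnorm}, multiplying input channel $c$ by $\lambda_c^{-1/2}$ makes the convolution with $X$ norm-preserving. The program uses one product for $P^\top P$, then $h$ products for $B$ and $\Lambda$, and one for the rescaling.

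If $P$ is norm-preserving, then~\eqref{eq:convnorm} on $\Z^2$ forces $\Gamma_0(P^\top P)=I$ and $\Gamma_v(P^\top P)=0$ for $v\ne0$. Hence $S=I/\kappa^2$ and $B=(\gamma/\kappa)E$, and all $\lambda_c$ equal $1+\gamma^2$. \qed

\end{document}
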